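# Renormalised block steepest descent converges to a two-point attractor when the spectrum is simple or the block size is at most two

Claude

*Autonomous unpublished manuscript*

**Abstract** We study steepest descent for a quadratic function when $b$ vectors are updated together with an optimal matrix step. Renormalisation gives a sequence of subspaces, and $b=1$ is the classical algorithm. Unless the algorithm terminates, this sequence approaches a two-point cycle up to orthogonal transformations commuting with the Hessian. It converges to a two-point cycle if the eigenvalues are simple, and for every Hessian if $b\le2$. For each $b\ge3$ we construct an example with multiple eigenvalues in which the even subspaces accumulate on a closed curve. If the $b$ smallest and the $b$ largest eigenvalues are separated from each other and from the rest, then almost every start converges to a cycle spanning the corresponding $2b$ eigenvectors.

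**Key words** Asymptotic behaviour; attractors; block methods; Grassmannian; renormalisation; steepest descent.

**AMS math. subject class.** 90C25, 65F10, 37N30.

## 1 Introduction: from directions to subspaces

For a positive definite $d\times d$ matrix $A$, consider
$$f(X)=\tfrac12\operatorname{tr}\,(X-X^*)^TA(X-X^*),\qquad X,X^*\in\mathbb R^{d\times b}.$$
The block steepest-descent algorithm is
$$X^{(k+1)}=X^{(k)}-G^{(k)}\alpha_k,\qquad G^{(k)}=A(X^{(k)}-X^*),\tag{1}$$
where $\alpha_k$ minimises $f(X^{(k)}-G^{(k)}\alpha)$ over all $b\times b$ matrices $\alpha$. This is the block conjugate-gradient method of [4], restarted after every step.

We renormalise by retaining only the column space $\mathcal V_k$ of $G^{(k)}$. The column space of the error is then $A^{-1}\mathcal V_k$. If $V_k$ is an orthonormal basis of $\mathcal V_k$ and $H_k=V_k^TAV_k$, then
$$G^{(k+1)}=-(I-V_kV_k^T)AV_kH_k^{-1}V_k^TG^{(k)}.$$
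Writing $P_{\mathcal V}$ for the orthogonal projector on $\mathcal V$, we obtain
$$\mathcal V_{k+1}=\Psi(\mathcal V_k),\qquad \Psi(\mathcal V)=(I-P_{\mathcal V})A\mathcal V.\tag{2}$$
The map $\Psi$ does not change when $A$ is replaced by $\pm A+cI$, so we only need $A$ to be symmetric.

Call $\mathcal V\neq\{0\}$ *regular* if $\dim\Psi(\mathcal V)=\dim\mathcal V$. If $v$ and $Av$ both belong to $\mathcal V_1$, then $v$ is orthogonal to $\mathcal V_0+A\mathcal V_0\supset\mathcal V_1$, so $v=0$. Thus either (1) terminates in one step, or $\mathcal V_1$ is regular, of dimension at most $b$. We may therefore assume that $\mathcal V_0$ is regular, and we write $b$ for its dimension.

A *two-point cycle* is a pair $(\mathcal V,\mathcal V')$ of regular subspaces exchanged by $\Psi$. Their sum is invariant under $A$. The process *converges* to this cycle if $\mathcal V_{2k}\to\mathcal V$ and $\mathcal V_{2k+1}\to\mathcal V'$.

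For $b=1$, convergence to a cycle in the plane of the two extreme eigenvectors is the attraction theorem of Pronzato, Wynn and Zhigljavsky [5, Theorem 1], which goes back to Akaike [1]. It is extended in [6] to a family of gradient methods in Hilbert space. Yu [7] proves that the unstable cycles are almost surely avoided. Forsythe [3] conjectured two-point attraction for conjugate gradients restarted every $s$ steps. Colbrook, Stepaniants and Townsend [2] have shown that this fails exactly when $4\le s\le d-4$.

All these results follow a single vector, and we know of no attraction theorem for $b>1$. The scalar weights used in those works become noncommuting matrices, and equal eigenvalues can no longer be merged.

In Section 2 we prove attraction for every $b$ and every regular start. It holds up to the symmetries of $A$ in general, and without that qualification when the spectrum is simple. Section 3 identifies the limiting $2b$-dimensional space for almost every start, under a gap condition. Sections 4 and 5 show that *convergence to a two-point cycle holds for all $A$ and all regular starts if and only if $b\le2$.*

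Throughout, $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of $A$, with orthonormal eigenvectors $u_i$, and $E_\lambda$ is the orthogonal projector on the eigenspace of $\lambda$. We write $\Gamma$ for the group of orthogonal matrices commuting with $A$. Norms are Euclidean or Frobenius norms, and $\lambda-H$ means $\lambda I-H$.

## 2 Attraction theorem

**Theorem 1** *Let $A$ be symmetric and let $\mathcal V_0$ be regular, of any dimension $b$.*

*(a) There exist a two-point cycle $(\mathcal V,\mathcal V')$ and matrices $Q_k\in\Gamma$ such that*
$$Q_k\mathcal V_{2k}\to\mathcal V,\qquad Q_k\mathcal V_{2k+1}\to\mathcal V'.$$
*The $2b$-dimensional invariant subspace $\mathcal W=\mathcal V\oplus\mathcal V'$ contains eigenvectors for the smallest and the largest $\lambda$ such that $E_\lambda\mathcal V_0\ne\{0\}$.*

*(b) If $\dim E_\lambda\mathcal V_0\le1$ for all $\lambda$, the process converges to such a cycle. This applies in particular if $A$ has simple eigenvalues, or if $b=1$.*

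**Proof.** There are four parts. We show **(i)** that the coefficients of the iteration converge, **(ii)** that the limit points are cycles related by $\Gamma$, **(iii)** that the extreme eigenvalues survive, and **(iv)** that the subspaces converge in case (b).

**(i).** Fix orthonormal bases $V_0,V_1$, and put $B_k=V_{k+1}^TAV_k$. If $\mathcal V_k$ is regular, then $B_k$ is invertible and
$$AV_k=V_kH_k+V_{k+1}B_k,\qquad AV_{k+1}=V_kB_k^T+V_{k+1}H_{k+1}+W_k,\tag{3}$$
where the columns of $W_k$ are orthogonal to $\mathcal V_k\oplus\mathcal V_{k+1}\supset A\mathcal V_k$. Define
$$Z_k=W_kB_k^{-T},\qquad N_k=(I+Z_k^TZ_k)^{1/2},\qquad w_k=\|W_k\|^2.$$
The space $\mathcal V_{k+2}$ is spanned by $V_k+Z_k$, so $\mathcal V_{k+1}$ is regular too. We choose the basis $V_{k+2}=(V_k+Z_k)N_k^{-1}$, which gives
$$B_{k+1}=N_kB_k^T,\qquad H_{k+2}=N_k^{-1}(H_k+Z_k^TAZ_k)N_k^{-1}.\tag{4}$$
In particular,
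$$B_{k+1}^TB_{k+1}=B_kB_k^T+W_k^TW_k.\tag{5}$$

The smallest singular value of $B_k$ is therefore non-decreasing, and $\|Z_k\|^2\asymp w_k$. Also $w_k=\|B_{k+1}\|^2-\|B_k\|^2$ with $B_k$ bounded, so $\sum w_k<\infty$. By (4), both $B_{k+1}-B_k^T$ and $H_{k+2}-H_k$ are $O(w_k)$. Hence
$$H_{2k}\to H,\quad H_{2k+1}\to H',\quad B_{2k}\to B,\quad B_{2k+1}\to B^T,$$
with $B$ invertible.

**(ii).** With $U_k=[V_k,V_{k+1}]$, the equations (3) read
$$AU_k=U_kT_k+[0,W_k],\qquad T_k=\begin{pmatrix}H_k&B_k^T\\B_k&H_{k+1}\end{pmatrix},\qquad T_{2k}\to T=\begin{pmatrix}H&B^T\\B&H'\end{pmatrix}.\tag{6}$$
Every limit point $U$ of $U_{2k}$ satisfies $U^TU=I$ and $AU=UT$, so its two blocks span a two-point cycle.

If $\tilde U$ is another limit point, then $\tilde UU^T$ is an isometry between two invariant subspaces and commutes with $A$. It extends, one eigenspace at a time, to an element of $\Gamma$. Thus $\operatorname{dist}(U_{2k},\Gamma U)\to0$, which is the first claim of (a). The restriction $A|_{\mathcal W}$ has matrix $T$.

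**(iii).** Let $Ae=\lambda e$ and put $x_k=V_k^Te$. From (3),
$$(\lambda-H_k)x_k=B_k^Tx_{k+1},\qquad(\lambda-H_{k+1})x_{k+1}=B_kx_k+W_k^Te.\tag{7}$$
Equivalently, $(\lambda-T_k)U_k^Te=(0,W_k^Te)$. Hence $x_k\to0$ if $\lambda$ is not an eigenvalue of $T$. Moreover,
$$x_{k+2}=M_k(\lambda)x_k,\qquad M_k(\lambda)=N_k^{-1}B_k^{-1}(\lambda-H_{k+1})B_k^{-T}(\lambda-H_k),\tag{8}$$
and $M_{2k}(\lambda)$ converges, with summable increments, to
$$M(\lambda)=B^{-1}(\lambda-H')B^{-T}(\lambda-H).$$

All the $\mathcal V_k$ lie in $\bigoplus_\mu E_\mu\mathcal V_0$. Take the largest $\lambda$ occurring in this sum, and $0\ne e\in E_\lambda\mathcal V_0$. A regular subspace contains no eigenvector, so $\lambda-H_k$ is positive definite. By (7), $x_k\ne0$ for all $k$.

Suppose that $\lambda$ is not an eigenvalue of $T$. Then $\lambda-T$ is positive definite, and taking its Schur complement gives
$$B^{-1}(\lambda-H')B^{-T}>(\lambda-H)^{-1}.$$
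Thus $M(\lambda)$ strictly expands the norm $(x^T(\lambda-H)x)^{1/2}$, and so does $M_{2k}(\lambda)$ for large $k$. This contradicts $x_k\to0$. Replacing $A$ by $-A$ deals with the smallest eigenvalue.

**(iv).** Let $\lambda$ have multiplicity $m$ in $T$, so that $m\le\dim E_\lambda\mathcal V_0$. If $m=0$, then $E_\lambda V_k\to0$ by (iii).

Otherwise, let $(a,a')$ be a unit eigenvector of $T_k$ whose eigenvalue $\theta$ is close to $\lambda$, and put $y=V_ka+V_{k+1}a'$. Then $(A-\theta)y=W_ka'$ and $W_k^Ty=0$. Therefore
$$\begin{gathered}(I-E_\lambda)y=\sum_{\mu\ne\lambda}\frac{E_\mu W_ka'}{\mu-\theta}=O(\sqrt{w_k}),\qquad\theta-\lambda=y^T(A-\lambda)y=O(w_k),\\ W_k^TE_\lambda y=-W_k^T(I-E_\lambda)y=O(w_k).\end{gathered}\tag{9}$$

Suppose that $m=\dim E_\lambda\mathcal V_0$. Then $m$ orthonormal choices of $y$ give an almost orthonormal basis $\{E_\lambda y\}$ of $E_\lambda\mathcal V_0$, so $E_\lambda W_k=O(w_k)$. Consequently $E_\lambda(V_{k+2}-V_k)=O(w_k)$, and $E_\lambda V_k$ converges on each parity. In case (b), every $\lambda$ has $m=0$ or $m=\dim E_\lambda\mathcal V_0$. ■

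**Remark 1** For $b=1$ we have $B_{k+1}B_k>0$, so $V_k^TG^{(k)}$ has constant sign on each parity when $A$ is positive definite. The normalised vectors therefore converge, and Theorem 1 contains [5, Theorem 1]. Identity (5) is a matrix form of Akaike's variance inequality. The idea of bounding changes in the coefficients by the increments of such a monotone quantity appears, for one vector, in [8] and [2, Lemma 2.1].

## 3 Stability of attractors

Theorem 1 identifies only two of the $2b$ limiting eigenvalues. For almost every start, the others are determined by stability. Any two-point cycle has matrices $H,H',B,T,M(\lambda)$ as above. Let $T(t)$ denote $T$ with $B$ replaced by $tB$. Taking a Schur complement gives
$$\chi(\lambda,\tau):=\det\big(\lambda-T(\sqrt\tau)\big)=\Delta\det\big(M(\lambda)-\tau\big),\qquad\Delta=(\det B)^2.\tag{10}$$

**Theorem 2** *Let $d\ge2b$ and $\lambda_b<\lambda_{d-b+1}$. Almost every $b$-dimensional subspace $\mathcal V_0$ is regular and yields in Theorem 1(a) a cycle with the following properties.*

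*(a) The eigenvalues of $A|_{\mathcal W}$ are $\lambda_1,\dots,\lambda_b,\lambda_{d-b+1},\dots,\lambda_d$.*

*(b) For $b<i\le d-b$, the spectral radius of $M(\lambda_i)$ is at most one.*

*If moreover $\lambda_b<\lambda_{b+1}$ and $\lambda_{d-b}<\lambda_{d-b+1}$, then for almost every $\mathcal V_0$ the process converges to a two-point cycle with*
$$\mathcal V\oplus\mathcal V'=\operatorname{span}(u_1,\dots,u_b,u_{d-b+1},\dots,u_d).$$

**Proof.** We compute **(i)** the derivative of $\Psi^2$, show **(ii)** that expanding cycles are almost surely avoided, and prove **(iii)** that a cycle violating (a) is expanding. The first two parts follow the plan used for $b=1$ in [7], with an additional argument for $\Gamma$.

**(i).** Let $\mathcal V$ belong to a cycle, and let $(e_j)$ be an orthonormal eigenbasis of $\mathcal W^\perp$, with eigenvalues $\mu_j$. All subspaces of $\mathcal W$ close to $\mathcal V$ are fixed by $\Psi^2$. Together with (8), this shows that $D\Psi^2(\mathcal V)$ is block triangular, with diagonal blocks $I$ and $M(\mu_j)$. Call $\mathcal V$ *expanding* if this derivative has an eigenvalue of modulus larger than one.

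For $0<\varphi<\pi/2$, the vectors $u_i\cos\varphi+u_{d+1-i}\sin\varphi$, $i\le b$, span a regular subspace belonging to a cycle. For all but finitely many $\varphi$, no $\mu_j$ is an eigenvalue of $H$ or $H'$, and then $D\Psi^2$ is invertible there. The map $\Psi$ is rational in the affine charts of the Grassmannian. Hence the non-regular subspaces and the critical points of $\Psi^2$ form null sets. It follows that preimages of null sets under $\Psi^2$ are null.

**(ii).** Let $\mathcal V$ be expanding. The compact group $\Gamma$ acts by isometries and commutes with $\Psi$, so $\Gamma\mathcal V$ is a compact manifold of fixed points of $\Psi^2$. Let $\mathcal N$ be its tubular neighbourhood of small radius, and $\Sigma$ the normal disc at $\mathcal V$. Let $\mathcal S$ be the $\Gamma$-invariant set of points whose $\Psi^2$-orbit stays in $\mathcal N$. We claim that $\mathcal S$ is null.

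A local section of $\Gamma\to\Gamma\mathcal V$ gives a smooth map $\mathcal Y\mapsto Q(\mathcal Y)\in\Gamma$ near $\mathcal V$. It equals $I$ on the normal slice, and $Q(\mathcal Y)\mathcal Y$ lies in that slice. The map
$$\Phi(\mathcal Y)=Q(\Psi^2\mathcal Y)\,\Psi^2\mathcal Y$$
preserves $\mathcal S\cap\Sigma$. Its derivative at $\mathcal V$ is the quotient of $D\Psi^2(\mathcal V)$ by the tangent space of $\Gamma\mathcal V$, so it has an eigenvalue of modulus larger than one.

Use coordinates $(y_1,y_2)$ on $\Sigma$ corresponding to the eigenvalues of modulus $>1$ and $\le1$. In suitable norms, the derivative multiplies $|y_1|$ by at least $\rho_1$ and $|y_2|$ by at most $\rho_2$, where $\rho_1>\rho_2>1$. Suppose that the difference of two points of $\mathcal S\cap\Sigma$ satisfies $|y_1|\ge|y_2|$. If the radius is small, this inequality persists under $\Phi$, and $|y_1|$ is multiplied by at least $\rho_2$ at each step. Since the orbits are bounded, the two points coincide. By Fubini's theorem $\mathcal S\cap\Sigma$ is null in $\Sigma$. As $\Gamma\times\Sigma\to\mathcal N$ is a surjective submersion, $\mathcal S$ is null.

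Countably many such neighbourhoods cover all expanding points. An orbit approaching $\Gamma\mathcal V$, with $\mathcal V$ expanding, eventually stays in one of them. By (i), the corresponding starts form a null set.

**(iii).** Let $\theta_1(t)\le\dots\le\theta_{2b}(t)$ be the eigenvalues of $T(t)$. If (a) fails, some $\mu_j$ satisfies $\mu_j<\theta_b(1)$ or $\mu_j>\theta_{b+1}(1)$. Since $B$ is invertible,
$$\theta_b(t)\to-\infty,\qquad\theta_{b+1}(t)\to+\infty\qquad(t\to\infty).$$
Hence $\mu_j$ is an eigenvalue of $T(t)$ for some $t>1$. By (10), $t^2$ is an eigenvalue of $M(\mu_j)$, so the cycle is expanding. This proves (a), and (b) follows from (i) and (ii).

Under the two gap conditions, every eigenvalue of $T$ has the same multiplicity in $T$ as in $A$. Part (iv) of the proof of Theorem 1 then gives convergence. ■

## 4 Multiple eigenvalues: blocks of size two

Convergence can only fail when an eigenspace meets $\mathcal W$ without being contained in it. The part that survives may then keep turning. We first derive two formulas which are used in both remaining sections.

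Write $\chi'(\lambda)=\partial_\lambda\chi(\lambda,1)$. A simple eigenvalue $\theta$ of $T$, with unit eigenvector $(a,a')$, has derivative $2a'^TBa$ with respect to $t$ at $t=1$. Hence
$$-\partial_\tau\chi(\theta,1)=\chi'(\theta)\,a'^TBa.\tag{11}$$
The same identity holds for $T_k$. Both $a$ and $a'$ are non-zero, because $B$ is invertible.

**Lemma 1** *Let $\lambda$ be a simple eigenvalue of the matrix $T$ of a cycle $(\mathcal V,\mathcal V')$, with multiplicity at most two in $A$. Let $\mathcal V_k$ be close to $\Gamma\mathcal V\cup\Gamma\mathcal V'$, and let $c_k=(a_k,a_k')$ be a unit eigenvector of $T_k$ for its eigenvalue near $\lambda$. Let $e_k$ be a unit vector in the range of $E_\lambda$ orthogonal to $U_kc_k$, or $e_k=0$ if $\lambda$ is simple in $A$. Put*
$$q_k=\operatorname{tr}\big[(\lambda-H_k)V_k^TE_\lambda V_k\big].$$
*Then, with constants depending only on $A$ and the cycle,*
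$$q_k=a_k'^TB_ka_k+O(w_k),\qquad\|U_k^Te_k\|\asymp\|W_k^Te_k\|,\qquad\|E_\lambda W_k\|^2=\|W_k^Te_k\|^2+O(w_k^2),\tag{12}$$
$$q_{k+1}-q_k=\sum_{\mu\ne\lambda}\frac{\|E_\mu W_ka_k'\|^2}{\lambda-\mu}+\sigma_k+O(w_k^2),\qquad\sigma_k=e_k^TV_{k+1}W_k^Te_k.\tag{13}$$

**Proof.** Put $y=U_kc_k$ and $\hat e=E_\lambda y/\|E_\lambda y\|$. By (9), $W_k^T\hat e=O(w_k)$ and $c_k^TU_k^T\hat e=1+O(w_k)$. The matrix $\lambda-T_k$ has a bounded inverse on $c_k^\perp$. Therefore (7) gives $U_k^T\hat e=c_k+O(w_k)$, and the last two statements of (12) follow.

Summing over $e\in\{\hat e,e_k\}$, we also get from (7)
$$q_k=\sum_e e^TV_{k+1}B_kV_k^Te,\qquad q_{k+1}-q_k=\sum_e e^TV_{k+1}W_k^Te.$$
The first identity completes (12). Substituting in the second the expression for $W_k^T\hat e$ given by (9) yields (13). ■

**Theorem 3** *Let $A$ be any symmetric matrix and let $\mathcal V_0$ be regular of dimension two. Then the process converges to a two-point cycle.*

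**Proof.** We reduce **(i)** to a single degenerate situation and determine **(ii)** the sign of $\sigma_k$ in it. We then classify **(iii)** the outer eigenvalues, select **(iv)** one on each side, and obtain **(v)** a contradiction by convexity. The last step uses a weighted sum of logarithms, in the spirit of [2, Lemma 2.2].

**(i).** The invariant subspace generated by $\mathcal V_k$ is non-increasing in $k$, hence eventually constant. Discard the earlier steps and restrict $A$ to it. Then $E_\lambda\mathcal V_k$ is the whole eigenspace for all $\lambda$ and $k$. In particular, multiplicities are at most two, and $V_k^Te\neq0$ for every eigenvector $e$. By Theorem 1 the spectrum of $A$ lies in $[\theta_1,\theta_4]$, where $\theta_1\le\dots\le\theta_4$ are the eigenvalues of $T$.

Put $t_k=\sum_{j\ge k}w_j$. Call a sequence *negligible* if it is the sum of an $o(t_k)$ sequence and an absolutely summable one. Write $\lesssim$ and $\gtrsim$ for inequalities along even $k$ that hold up to negligible terms. We shall use the following observation twice:

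$(*)$ If $L_{k+2}-L_k\gtrsim ct_k$ with $c>0$, then $L_{2k}$ is bounded below.

For $b=2$,
$$\chi(\lambda,\tau)=\chi(\lambda,1)-(\tau-1)g(\lambda)+(\tau-1)^2\Delta,$$
where $g$ is a quadratic polynomial with leading coefficient $\|B\|^2$. Define $\chi_k,g_k,\Delta_k$ from $T_k$ in the same way, and put $F_k=g-g_k$. By (4) and (5), $F_k$ is a quadratic polynomial with leading coefficient exactly $t_k$. Its other coefficients are $O(t_k)$, and $0\le\Delta-\Delta_k=O(t_k)$.

By (9), $\chi_k(\cdot,1)=\chi(\cdot,1)+O(w_k)$. Hence
$$\Delta_k\det(M_k(\lambda)-\tau)=\chi(\lambda,\tau)+(\tau-1)F_k(\lambda)-(\tau-1)^2(\Delta-\Delta_k)+O(w_k).\tag{14}$$
At a simple eigenvalue $\theta$ of $T$, formulas (11) and (12) give
$$F_k(\theta)=\chi'(\theta)\sum_{j\ge k}(q_{j+1}-q_j)+O(w_k),\tag{15}$$
where $q_j$ is formed at $\theta$.

Call $\lambda$ *split* if it is double in $A$ and simple in $T$. By part (iv) of the proof of Theorem 1, it suffices to show that $E_\lambda V_{2k}$ converges for each split $\lambda$. The odd steps then follow from (3).

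Let $Y_k$ be the invertible $2\times2$ matrix with columns $V_k^Te$, where $e$ runs through a fixed orthonormal basis of this eigenspace. Put $D_k=|\det Y_k|$. By (7), the vectors $U_k^Te$ lie in the graph of the bounded matrix $B_k^{-T}(\lambda-H_k)$. Thus $D_k$ is comparable to the area spanned by $U_k^T\hat e$ and $U_k^Te_k$, and Lemma 1 gives
$$0<D_k\asymp\|W_k^Te_k\|\to0,\qquad D_{k+2}=|\det M_k(\lambda)|\,D_k.\tag{16}$$
The eigenvalues of $M(\lambda)$ are $1$ and $\nu(\lambda)=1+g(\lambda)/\Delta$, and (16) forces $|\nu(\lambda)|\le1$.

Suppose that $\nu(\lambda)\ne1$, and let $k$ be large and even. By (14), $M_k(\lambda)$ has a simple eigenvalue $1+O(w_k)$. Its spectral projector $\Pi_k$ has summable increments, so $\Pi_kY_k$ has summable increments too. Also
$$(M_k(\lambda)-I)Y_k=Y_{k+2}-Y_k\to0,$$
which gives $(I-\Pi_k)Y_k\to0$. Hence $Y_{2k}$ converges. It remains to show that no split eigenvalue has $\nu(\lambda)=1$.

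**(ii).** Let $\lambda$ be split with $\nu(\lambda)=1$. Then $\det M(\lambda)=1$, so $\lambda-H$ is invertible. Since $g(\lambda)=0$, formula (11) gives
$$a^T(\lambda-H)a=a'^TBa=0.$$
Therefore $\lambda-H$ is indefinite, and $a$ and $(\lambda-H)a$ are linearly independent.

The Schur complement $C=\lambda-H'-B(\lambda-H)^{-1}B^T$ has rank one. Counting the signs of the eigenvalues of $\lambda-T$, we find that either $\lambda=\theta_2$ and $C\le0$, or $\lambda=\theta_3$ and $C\ge0$. The same statements hold for the odd limit, in which the two blocks are exchanged.

Let $C_k$ be the corresponding complement for $T_k$, and put $x=V_{k+1}^Te_k$. By (7), $C_kx=W_k^Te_k$ and $\sigma_k=x^TC_kx$. One eigenvalue of $C_k$ tends to zero, the other stays away from zero, and $\|x\|^2=O(w_k)$. Using (12), we obtain for some $c>0$
$$\sigma_k\le-c\|E_\lambda W_k\|^2+o(w_k)\quad\text{if }\lambda=\theta_2,\qquad\sigma_k\ge-o(w_k)\quad\text{if }\lambda=\theta_3.\tag{17}$$

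Assume from now on that such an eigenvalue exists. Replacing $A$ by $\pm(A-\lambda)$, we may suppose that it is $\theta_2=0$, with $\theta_1<0<\theta_3$. Let $D_k^0$ denote its sequence $D_k$. Then (14) at $\tau=0$ gives
$$-F_k(0)\lesssim\Delta\,(\log D^0_{k+2}-\log D^0_k).\tag{18}$$

**(iii).** Call an eigenvalue $\mu$ of $A$ *fast* if $\sum_{j\ge k}\|E_\mu W_j\|^2$ is negligible. Call it *neutral* if there is a sequence $L_k$, bounded above, such that
$$F_k(\mu)\lesssim L_{k+2}-L_k.\tag{19}$$

First let $\mu$ be a simple eigenvalue of $T$.

- If $\mu$ is not split, then $E_\mu W_j=O(w_j)$, so $\mu$ is fast.
- If $\mu$ is split and $|\nu(\mu)|<1$, then its $D_k$ decays geometrically. It is fast by (12) and (16).
- If $\mu$ is split and $\nu(\mu)=-1$, then (14) gives $|\det M_k(\mu)|=1+[F_k(\mu)+2(\Delta-\Delta_k)]/\Delta_k+O(w_k)$. It is neutral, with $L_k=\Delta\log D_k$.

A simple extreme eigenvalue $\theta$ of $T$ is never split. Indeed, $\theta-H$ is then semidefinite and $(\theta-H)a=B^Ta'\ne0$. Thus $a'^TBa=a^T(\theta-H)a$ is non-zero and has the sign of $\chi'(\theta)$. This gives $g(\theta)>0$, that is, $\nu(\theta)>1$.

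Next let $\mu\in(\theta_1,\theta_2)\cup(\theta_3,\theta_4)$. Since $\chi(\mu,1)<0$, the matrix $M(\mu)$ has real eigenvalues $\tau<1<\tau'$. For an eigenvector $e$ of $\mu$, the vectors $x_k=V_k^Te$ are non-zero and tend to zero. Hence $|\tau|\le1$.

For even $k$, let $(\xi_k,\xi_k')$ be the coordinates of $x_k$ in a smoothly chosen eigenbasis of $M_k(\mu)$, with eigenvalues $\tau_k,\tau_k'$. Then
$$\xi_{k+2}=\tau_k\xi_k+O(\delta_k\|x_k\|),\qquad\xi'_{k+2}=\tau'_k\xi'_k+O(\delta_k\|x_k\|),\qquad\sum\delta_k<\infty.$$
If $|\xi_k'|\ge|\xi_k|$ for some large $k$, this inequality persists and $|\xi'_k|$ grows geometrically, which is impossible. Therefore $|\xi_{k+2}/\xi_k|=|\tau_k|+O(\delta_k)$.

If $|\tau|<1$, then $x_k$ and $W_k^Te$ decay geometrically, and $\mu$ is fast. If $\tau=-1$, then (14) gives
$$\Delta_k(1+\tau_k)(1+\tau_k')=-2F_k(\mu)-4(\Delta-\Delta_k)+O(w_k),$$
so $\mu$ is neutral, with $L_k=\frac12\Delta(1+\tau')\log|\xi_k|$.

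In particular, every eigenvalue $\mu<0$ and every eigenvalue $\mu>\theta_3$ is fast or neutral.

**(iv).** *There is a neutral eigenvalue $\mu_-<0$.* Suppose otherwise, so that all negative eigenvalues are fast. Apply (13), (15) and (17) at $\lambda=0$. Since $\chi'(0)>0$, for some $c>0$ we have
$$-F_k(0)\gtrsim c\sum_{j\ge k}\Big(\|E_0W_j\|^2+\sum_{\mu>0}\|E_\mu W_ja_j'\|^2\Big).\tag{20}$$

Let $e$ be a unit eigenvector for $\mu>0$, and put $z_j=Z_j^Te=x_{j+2}-x_j+O(w_j)$. By (7),
$$B_j^Tz_{j+1}=(\mu-H_j)z_j+O(w_j+w_{j+1}).$$
Also $B_j^Ta_j'=-H_ja_j+o(1)$ and $a'_{j+1}=\pm a_j+o(1)$. Hence, up to errors $o(\sqrt{w_j+w_{j+1}})$,
$$e^TW_ja_j'=-z_j^TH_ja_j,\qquad e^TW_{j+1}a_{j+1}'=\pm z_j^T(\mu-H_j)a_j.$$
By (ii), the vectors $H_ja_j$ and $(\mu-H_j)a_j$ form a basis of $\mathbb R^2$ in the limit, on each parity. The sum of the squares of these two quantities is therefore at least $c'\|W_j^Te\|^2-o(w_j+w_{j+1})$, with $c'>0$.

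Since the negative eigenvalues contribute negligibly to $t_k$, inequality (20) gives $-F_k(0)\gtrsim c''t_k$ with $c''>0$. By (18) and $(*)$, this contradicts $D_k^0\to0$.

*There is a neutral eigenvalue $\mu_+\ge\theta_3$.* If $\theta_3=\theta_4$, then two eigenvalues of $\theta_3-T_k$ are $O(w_k)$, and so is its adjugate. Hence $g_k(\theta_3)=O(w_k)$ and $g(\theta_3)=0$. Thus $\theta_3$ is neutral, with $L_k=0$.

Let $\theta_3<\theta_4$, and suppose that no eigenvalue $\mu\ge\theta_3$ is neutral. Then all $\mu>\theta_3$ are fast, and $\theta_3$ is either fast or split with $\nu(\theta_3)=1$. Apply (13) at $\lambda=\theta_3$. The terms with $\mu<\theta_3$ are non-negative, and those with $\mu>\theta_3$ have negligible tails. Moreover $\sum_{j\ge k}\sigma_j\gtrsim0$, by (12) in the fast case and by (17) in the other. Since $\chi'(\theta_3)<0$, formula (15) gives $F_k(\theta_3)\lesssim0$. So $\theta_3$ is neutral, a contradiction.

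**(v).** Because $F_k$ is quadratic with leading coefficient $t_k$,
$$\mu_+F_k(\mu_-)+|\mu_-|F_k(\mu_+)-(\mu_++|\mu_-|)F_k(0)=\mu_+|\mu_-|(\mu_++|\mu_-|)\,t_k.$$
By (18) and (19), the left-hand side is $\lesssim L_{k+2}-L_k$, where $L_k$ is a positive combination of $\log D_k^0$ and two sequences bounded above. Thus $L_{2k}\to-\infty$, contrary to $(*)$. ■

## 5 Multiple eigenvalues: larger blocks

For $b=3$, two split eigenvalues can slow each other's decay so much that the subspaces never stop turning.

**Theorem 4** *For every $b\ge3$ there exist a positive definite matrix $A$ of order $2b+2$ and a regular $b$-dimensional subspace $\mathcal V_0$ such that $\mathcal V_{2k}$ does not converge. Its limit points form a non-constant closed curve. For $b=3$ one can take the eigenvalues $3,\,3,\,5,\,5,\ 4\pm\sqrt{13/6},\ 4\pm\sqrt{13}$.*

**Proof.** Let $b=3$. We work with the matrix shifted by $-4I$. We construct **(i)** a degenerate cycle, introduce **(ii)** coordinates near it, compute **(iii)** the drift along the set of cycles, and find **(iv)** a slowly turning orbit.

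**(i).** Put $J_0=\operatorname{diag}(1,1,-1)$ and
$$S=\begin{pmatrix}1&0&2\\0&1&0\\2&0&3\end{pmatrix},\quad S'=\begin{pmatrix}22&8&-6\\8&3&-2\\-6&-2&1\end{pmatrix},\quad K=\begin{pmatrix}1&0&0\\0&1&0\\0&0&3\end{pmatrix},\quad K'=\begin{pmatrix}22&8&0\\8&3&0\\0&0&1\end{pmatrix}.$$
The matrices $K,K'$ are positive definite and commute with $J_0$. Define $T$ as in (6) by
$$H=I-K^{-1/2}SK^{-1/2},\qquad H'=I-K'^{-1/2}S'K'^{-1/2},\qquad B=K'^{-1/2}K^{-1/2}.$$
Then $\Delta=1/6$ and
$$K^{-1/2}M(\lambda)K^{1/2}=\big(S'+(\lambda-1)K'\big)\big(S+(\lambda-1)K\big).$$
Expanding the determinant in (10) gives
$$\chi(\lambda,1)=(\lambda^2-1)(\lambda^2-\tfrac{13}6)(\lambda^2-13),\qquad\chi'(1)=28.$$
The matrix $M(1)$ is similar to
$$S'S=\begin{pmatrix}10&8&26\\4&3&10\\-4&-2&-9\end{pmatrix},$$
whose eigenvalues are $1,1,2$. Set
$$a=\frac{K^{1/2}(2,1,-1)^T}{\sqrt{12}},\qquad a'=\frac{K'^{1/2}(0,1,1)^T}{\sqrt{12}},\qquad h=\frac{K^{1/2}(4,-1,0)^T}{14\sqrt{12}}.$$
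Then $u=(a,a')$ is a unit vector with $Tu=u$, and
$$M(1)a=a,\quad M(1)h=h+a,\quad a'^TBa=0,\quad a'^TBh=-\tfrac1{168},\quad a'^TBJ_0a=\tfrac16.\tag{21}$$

On $\mathbb R^8=\mathbb R^6\oplus\operatorname{span}(e_+,e_-)$, let $A=T\oplus\operatorname{diag}(1,-1)$. Let $J$ act as $\operatorname{diag}(J_0,-J_0)$ on $\mathbb R^6$ and exchange $e_+$ with $e_-$. Then $JAJ=-A$, so $\Psi$ preserves $J$-invariance. The span $p_*$ of the first three coordinate vectors is $J$-invariant and belongs to a cycle with matrix $T$.

**(ii).** Let $p$ range over the manifold of $J$-invariant three-dimensional subspaces of $\mathbb R^6$ near $p_*$. Choose smooth orthonormal bases $V_p$ with $JV_p=V_pJ_0$, equal to the coordinate basis at $p_*$. The $J$-invariant subspaces of $\mathbb R^8$ near $p_*$ are the column spaces of
$$V_p+e_+x^T+e_-x^TJ_0,\qquad x\in\mathbb R^3.$$
We denote them by $(p,x)$.

Each $(p,0)$ belongs to a cycle. Let $M_p$ be its matrix $M(1)$. The map $\Psi^2$ commutes with the reflection $x\mapsto-x$, so (8) gives
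$$\Psi^2(p,x)=\big(p+O(\|x\|^2),\ M_px+O(\|x\|^3)\big).$$

Let $R_\varphi$ rotate the planes $(u,e_+)$ and $(Ju,e_-)$ through the angle $\varphi$. It commutes with $A$ and $J$, and
$$R_\varphi(p,0)=(p,\varphi a_p)+O(\varphi^2),\qquad a_p=V_p^Tu=M_pa_p.$$
Let $h_p$ be the spectral projection of $h$ associated with the two eigenvalues of $M_p$ near $1$. Let $n_p$ be a smooth eigenvector for the eigenvalue $\nu_p'$ near $2$. Then
$$M_ph_p=\nu_ph_p+\omega_pa_p,\qquad\nu_{p_*}=\omega_{p_*}=1.$$

Since $a_p,h_p,n_p$ form a basis, the points $R_\varphi(p,\varepsilon h_p+\xi n_p)$ define local coordinates. The reflection changes the signs of $\varphi,\varepsilon,\xi$. With $r=|\varepsilon|+|\xi|$, the map $\Psi^2$ therefore takes the form
$$\varphi^+=\varphi+\omega_p\varepsilon+O(r^3),\quad p^+=p+O(r^2),\quad\varepsilon^+=\nu_p\varepsilon+O(r^3),\quad\xi^+=\nu_p'\xi+O(r^3).\tag{22}$$
By equivariance this holds for every real $\varphi$, and the remainders do not depend on $\varphi$. The reduced map on $(p,\varepsilon,\xi)$ is a local diffeomorphism at $(p_*,0,0)$.

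**(iii).** Let $q$ be the quantity of Lemma 1 for $\lambda=1$, regarded as a smooth function of the subspace. It is independent of $\varphi$ and even in $(\varepsilon,\xi)$. Thus $q=\kappa_p+O(r^2)$, where $\kappa_p$ is the value of $a'^TBa$ for the cycle $p$. By (10) and (11),
$$\Delta_p(\nu_p-1)(\nu_p'-1)=28\,\kappa_p.$$
Putting $\eta=-168\,q$, we obtain near $(p_*,0,0)$
$$\nu_p=1-(1+o(1))\eta+O(r^2).\tag{23}$$

We now compute $q^+-q$ at $(p_*,\varepsilon,0)$ by applying (13) with $k=0$ and $k=1$. Put $h'=B^{-T}(I-H)h$. To first order in $\varepsilon$, the vectors $V_k^Te_+$ for $k=0,1,2,3$ are
$$\varepsilon h,\qquad\varepsilon h',\qquad\varepsilon(h+a),\qquad\varepsilon(h'+a'),$$
and $V_k^Te_-=(-1)^kJ_0V_k^Te_+$. Hence, to first order,
$$W_0^Te_+=\varepsilon Ba,\quad W_1^Te_+=\varepsilon B^Ta',\quad W_0^Te_-=\varepsilon BJ_0a,\quad W_1^Te_-=-\varepsilon B^TJ_0a'.$$
By the reflection symmetry, the components of $W_0$ and $W_1$ in $\mathbb R^6$ are $O(\varepsilon^2)$. At order $\varepsilon^2$, the sum in (13) therefore reduces to the term $\mu=-1$. This term equals $\frac12\varepsilon^2(a'^TBJ_0a)^2$ at each of the two steps.

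The vectors $e_k$ of Lemma 1 are proportional to $e_++O(\varepsilon)u$. The correction along $u$ contributes nothing to $\sigma_k$ at order $\varepsilon^2$, because $a'^TBa=0$. Since $h'^TBa=a'^TBh$, both $\sigma_0$ and $\sigma_1$ equal $\varepsilon^2a'^TBh+o(\varepsilon^2)$. By (21),
$$q^+-q=\Big(\frac1{36}-\frac1{84}\Big)\varepsilon^2+o(\varepsilon^2)=\frac{\varepsilon^2}{63}+o(\varepsilon^2).\tag{24}$$

The function $q^+-q$ is smooth, even in $(\varepsilon,\xi)$, and zero when $r=0$. Consequently
$$\eta^+=\eta-\big(\tfrac83+o(1)\big)\varepsilon^2\qquad\text{as }p\to p_*,\ \varepsilon\to0,\ \xi/\varepsilon\to0.\tag{25}$$
At $(p_*,\varepsilon,0)$, formula (22) also gives $q^+-q=\kappa_{p^+}+O(\varepsilon^4)$, with $p^+=p_*+O(\varepsilon^2)$. Comparison with (24) shows that the differential of $\kappa_p$ at $p_*$ is non-zero.

**(iv).** Consider the region
$$\mathcal C=\{\eta>0,\ \ \eta/2\le\varepsilon\le\eta,\ \ |\xi|\le\varepsilon^2\}.$$
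It contains points arbitrarily close to $(p_*,0,0)$: take $\kappa_p$ small and negative, $\varepsilon=-126\,\kappa_p$ and $\xi=0$.

Let $(p^+,\varepsilon^+,\xi^+)\in\mathcal C$ be close to $(p_*,0,0)$, and let $(p,\varepsilon,\xi)$ be its preimage under the reduced map. Since $\nu_p\to1$ and $\nu_p'\to2$, formula (22) gives $\varepsilon=(1+o(1))\varepsilon^+$ and $|\xi|\le\varepsilon^2$. By (22), (23) and (25), the ratio $\rho=\varepsilon/\eta$ satisfies
$$\rho=\rho^+\Big[1+\eta^+\Big(1-\tfrac83(\rho^+)^2+o(1)\Big)\Big].$$
The inner bracket is positive near $\rho^+=1/2$ and negative near $\rho^+=1$. Hence, in a small fixed neighbourhood of $(p_*,0,0)$, the preimage again lies in $\mathcal C$, and
$$\tfrac12(\eta^+)^2\le\eta-\eta^+\le3(\eta^+)^2,\qquad p-p^+=O(\eta-\eta^+).\tag{26}$$

We finish by backward iteration and compactness, a device also used in [2, Lemma 3.3]. Fix a small $\delta>0$. Take points of $\mathcal C$ tending to $(p_*,0,0)$, and iterate each one backwards until $\eta$ first exceeds $\delta$. By (26), $p$ moves by $O(\delta)$ in total, so these iterates stay in the neighbourhood. The number of backward steps tends to infinity. Any limit of the final points therefore has a forward orbit $(p_j,\varepsilon_j,\xi_j)$ which stays in $\mathcal C$ and satisfies (26) for all $j$.

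Along this orbit, (26) gives $\varepsilon_j\asymp\eta_j\asymp1/j$, and $p_j$ converges to some $p_\infty$. By (22),
$$\varphi_{j+1}-\varphi_j\asymp1/j.$$
Thus $\varphi_j\to\infty$, with increments tending to zero. The limit points of $\mathcal V_{2j}$ are exactly the subspaces $R_\varphi(p_\infty,0)$, $0\le\varphi\le2\pi$. This curve is not constant, since $a_{p_\infty}\ne0$.

For $b>3$, adjoin $b-3$ diagonal blocks $\operatorname{diag}(2,-2)$ to $A$, and adjoin to $\mathcal V_0$ the line spanned by $(1,1)^T$ in each of them. The map $\Psi$ acts separately on the summands. Finally, adding $4I$ makes $A$ positive definite without changing $\Psi$. ■

**Remark 2** Two questions are left open. We have not shown that $2b+2$ is the least dimension in which convergence can fail. Nor have we shown that the non-convergent starts always form a null set when $b\ge3$ and one of the gap conditions in the last part of Theorem 2 fails.
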